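# A Long Endemic SIS Trace on a High-Degree Network is Equivalent to a Noisy Adjacency Matrix, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, what the trace of an endemic SIS epidemic reveals about an unknown network with large and comparable degrees. Let the network have $N$ nodes and degrees of order $\Delta$, let the curing rate be one, and let the infection rate $\beta$ be bounded, with $\beta\Delta^3\ge N$. The epidemic starts with all nodes infected, its duration $T$ lies between $N\,\mathrm{polylog}\,N$ and $N^4$, and the nodal prevalences are approximately known. We construct two polynomial-time algorithms. One converts the trace into the adjacency matrix, with weighted degrees on the diagonal, plus independent Gaussian noise of variance $\beta\Delta^3/T$. The other converts such a matrix into a trace. Each loses a polylogarithmic factor in the variance and has a vanishing error in total variation, uniformly over the networks. In this regime, every inference problem therefore has the same statistical and computational thresholds in both models, up to that factor. We give two applications. Other outbreaks, with a small self-infection rate, can be simulated from a trace that is too short to reveal a single link. Under the planted clique conjecture, efficient algorithms need polynomially longer traces than maximum likelihood to find a hidden rewiring of a known dense regular network.

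## 1 Introduction

We study inference about an unknown network from one realisation of the susceptible-infected-susceptible (SIS) process. The network is undirected and unweighted, has $N$ nodes and no self-loops, and its adjacency matrix is $A$. The curing rate is one, the infection rate $\beta$ is known, and the observed epidemic has no self-infections. We write $x_i(t)=1$ if node $i$ is infected at time $t$ and $x_i(t)=0$ otherwise.

**Definition 1 (Trace).** *The trace of duration $T$ is the path $(x(t))_{0\le t\le T}$ of the SIS process started with all nodes infected.*

Prasse and Van Mieghem [1] proved that maximum-likelihood (ML) network reconstruction is NP-hard, by designing viral state sequences that encode the maximum cut problem. Their simulations [2] also suggested that exact reconstruction needs very long observations. A designed sequence need not resemble a typical epidemic, however. Their work leaves two problems, which we state for an arbitrary inference task:

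1. *How long must a typical trace be for the task to be solvable?*
2. *How long must it be for the task to be solvable in polynomial time?*

Later work treats one task at a time. Elahi, Mürmann and Thiran [3] give a sufficient condition for exact reconstruction in a discrete-time SIS model, with a sample size exponential in the maximum degree. Sridhar and Ghosh [4] identify nodes of high degree. Dreveton, Mürmann and Thiran [5] recover a planted dense subgraph from an SI cascade. Malizia, Battiston and Kirkley [6] analyse correlation-based reconstruction within a pair approximation.

We treat all tasks at once, for endemic epidemics on networks whose degrees are of order $\Delta$, where $\beta$ is bounded and $\beta\Delta^3\ge N$. Suppose that the nodal prevalences are approximately known and that $N\,\mathrm{polylog}\,N\le T\le N^4$. Theorem 7 states that, up to a polylogarithmic factor in the noise,

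$$\text{a trace of duration }T\quad\text{and}\quad A+\sqrt{\beta\Delta^3/T}\cdot(\text{Gaussian noise})$$

can be converted into each other in polynomial time, without knowledge of $A$. The diagonal of the noisy matrix carries weighted degrees. Both problems above thus become problems about denoising a matrix, and algorithms, impossibility results and hardness results pass in both directions.

The proof has two ideas. To construct a trace, we decide each infection from a noisy count of infected neighbours, which we split off from the noisy matrix without using up the rest of it. To construct the matrix, we use that the infection pressure which a node absorbs before it is infected is an exponential random variable and is linear in $A$. Added noise makes this variable Gaussian, and weights chosen from the past remove the feedback of the epidemic. Sections 2 and 3 introduce the two models, Section 4 presents the reductions, and Section 5 gives two applications.

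## 2 SIS Process in the Endemic Regime

Let $\Delta\le N$ be a known bound on the degrees, and put $R=\beta\Delta$ and $L=\log N$. We fix a constant $c\in(0,1)$ and assume throughout that

$$R\ge1,\qquad \beta\le 1/c,\qquad \beta\Delta^3\ge N. \tag{1}$$

This covers a fixed infection rate with degrees of order at least $N^{1/3}$, and a fixed value of $R$ with degrees of order at least $N^{1/2}$. We build the process from independent Poisson clocks.

**Curing.** Every node has curing points of rate $1$. After a curing point, the node is susceptible.

**Infection.** Every node $i$ has attempts of rate $2R$, with independent marks that are uniform on $[0,2R]$. An attempt infects the node if its mark is at most $f_i(x)=\beta(Ax)_i$.

Two copies of the process that use the same clocks remain ordered if they start ordered. We write $\bar x_i=1-x_i$.

**Definition 2 (Endemic Profile).** *A profile is a vector $h\in[cR,R]^N$. Its prevalences are $u_i=h_i/(1+h_i)$. The set $\mathcal A(h)$ consists of all adjacency matrices with degrees at most $\Delta$ and*

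$$|\beta(Au)_i-h_i|\le\varepsilon h_i\quad\text{for all }i,\qquad\text{where }\varepsilon=\min\{L^{-3},\,L^5\sqrt{R/N}\}. \tag{2}$$

The equation $\beta Au=h$ is the steady-state equation of the N-intertwined mean-field approximation [7]. We use it only to define the set $\mathcal A(h)$; all results concern the exact Markov process. The definition covers the following networks, for a suitable $c$.

- If $R\ge1/(1-c)$, all $\Delta$-regular networks belong to $\mathcal A(h)$ with $h_i=R-1$.
- Consider an Erdős–Rényi graph with mean degree $d$, where $\beta d$ exceeds one by a constant and $\beta d^2\ge N$. Its degrees are $d(1+O(\sqrt{L/d}))$ with high probability, and it then belongs to $\mathcal A(h)$ with $h_i=\beta d-1$ and $\Delta=\min\{2d,N\}$.
- Every network with minimum degree $d_{\min}\ge c_0\Delta$ and $\beta d_{\min}\ge1+c_0$, for a constant $c_0>0$, satisfies $\beta Au=h$ for some profile. Indeed, the iteration $u_i\mapsto\beta(Au)_i/(1+\beta(Au)_i)$ increases from $u_i=1-1/(\beta d_{\min})$ to a fixed point.

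The letters $C$ and $c'$ denote positive constants that depend only on $c$, and $N$ is large. A quantity is *negligible* if it is $O(N^{-r})$ for every fixed $r$, uniformly in all parameters except $c$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Vector norms are Euclidean, and $\|\cdot\|$ is the spectral norm. Algorithms are randomised and use real arithmetic.

## 3 Noisy Adjacency Matrix

**Definition 3 (Noisy Adjacency Matrix).** *Let $Z$ be a symmetric matrix whose entries on and above the diagonal are independent standard Gaussians. For $A\in\mathcal A(h)$, define*

$$\Theta(A)=A+\sqrt R\,\mathrm{diag}(Au),\qquad Y_\sigma=\Theta(A)+\sigma Z.$$

For $\Delta$-regular networks the diagonal of $\Theta(A)$ is known, so that $Y_\sigma$ amounts to $A$ plus noise. For a constant profile, it amounts to the Laplacian plus noise, with a rescaled diagonal.

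Let $\theta_i$ be the $i$-th row of $\Theta(A)$. Let $\varphi_i(x)\in\mathbb R^N$ have the entries $x_j-u_j$ for $j\ne i$ and the entry $R^{-1/2}$ at position $i$. The two models are linked by the identity

$$\theta_i\cdot\varphi_i(x)=(Ax)_i. \tag{3}$$

We abbreviate $\varphi_i(x(t))$ by $\varphi_i(t)$.

Comparing models by simulating one from the other goes back to Blackwell and Le Cam [8]. Nussbaum's equivalence of density estimation and white noise [9] is a classical example. Ma and Wu [10] and Brennan, Bresler and Huleihel [11] used polynomial-time simulations to show that Gaussian matrix problems inherit the hardness of planted clique. We know of no earlier equivalence of this kind between an epidemic and its contact network.

Several of our tools are borrowed. Splitting a Gaussian observation into independent parts appears in [11, 13]. The conversion of exponential noise into Gaussian noise is an instance of the reductions of Lou, Bresler and Pananjady [12]. Predictable decorrelating weights are due to Deshpande, Mackey, Syrgkanis and Taddy [14], and exponential infection thresholds are due to Sellke [15].

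## 4 Reductions between the Trace and the Noisy Adjacency Matrix

Define

$$\sigma_T^2=\frac{\beta\Delta^3}{T}=\frac{R\Delta^2}{T}.$$

An algorithm *converts* one observation into another if, for every $A\in\mathcal A(h)$, the law of its output has negligible total variation distance from the law of the second observation. The algorithm is given $N,\beta,\Delta,h,T$ and $\sigma$, but not $A$.

We proceed through three lemmas, which are proved in the Appendix. The first says that, while a node is susceptible, the viral state fluctuates about equally in every direction and changes little over short times.

**Lemma 4 (Excitation of All Directions).** *Let $A\in\mathcal A(h)$, and put $w=L^2/R$, $\lambda=L^{-13}R^{-2}$ and $\Lambda=L^{13}R^{-2}$. For every node $i$, unit vector $v$, time $t\in[w,2w]$ and lag $s\in[0,1/R]$,*

$$\lambda\le \mathrm E\big[\bar x_i(t)\,(v\cdot\varphi_i(t))^2\big]\le\Lambda, \tag{4}$$

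$$\mathrm E\big[\bar x_i(t)\,\big(v\cdot(\varphi_i(t+s)-\varphi_i(t))\big)^2\big]\le\Lambda Rs. \tag{5}$$

By the upper bound in (4), the epidemic does not probe any direction of $\theta_i$ too often. This allows us to construct a correctly distributed trace on a network that we do not know.

**Lemma 5 (From the Matrix to the Trace).** *If $N\le T\le N^4$ and $0<\sigma^2\le L^{-17}\sigma_T^2$, then a polynomial-time algorithm converts $Y_\sigma$ into the trace of duration $T$.*

*Proof.* Appendix B. ∎

By the lower bound in (4), the epidemic probes every direction. The next lemma turns this into an estimate of $\Theta(A)$ whose errors are jointly independent and Gaussian.

**Lemma 6 (From the Trace to the Matrix).** *If $NL^{100}\le T\le N^4$ and $\sigma^2\ge L^{102}\sigma_T^2$, then a polynomial-time algorithm converts the trace of duration $T$ into $Y_\sigma$. It does not read the trace before time $w$.*

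*Proof.* Appendix C. ∎

We obtain the main theorem. From now on $K=102$; we have not optimised this exponent.

**Theorem 7 (Equivalence).** *Assume (1), let $h$ be a profile, and let $NL^K\le T\le N^4$. Uniformly over $A\in\mathcal A(h)$, there are polynomial-time conversions*

$$Y_{\sigma_TL^{-K/2}}\ \longrightarrow\ \text{trace of duration }T\ \longrightarrow\ Y_{\sigma_TL^{K/2}}.$$

*Consequently, for any loss function with values in $[0,1]$, every procedure based on one of these observations is matched by a procedure based on the observation to its left. At every $A\in\mathcal A(h)$ the two risks differ negligibly, and the running time increases by at most a polynomial.*

*Proof.* Apply Lemmas 5 and 6, and compose the procedure with the conversion. ∎

The theorem also applies to the sampled-time process of [1], with $n$ steps of length $T_s\le1/(N(1+2R))$ and with $T=nT_s$ up to a factor two. Placing the steps at the points of a Poisson process of rate $1/T_s$ yields a continuous-time trace. Conversely, the algorithm of Lemma 5 generates the clock points together with the trace, and padding them with idle points to the total rate $1/T_s$ yields the sampled-time sequence.

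An observer of the trace need not be told the profile.

**Lemma 8 (Estimating the Profile).** *Suppose that $A$ has degrees at most $\Delta$ and that $\beta Au=h$ for an unknown profile $h$. From the first $2NL^2$ time units of the trace, one can compute a profile $\hat h$ with $A\in\mathcal A(\hat h)$ w.o.p. Lemma 6 then applies, with $\hat h$, to the rest of the trace.*

*Proof.* Appendix D. ∎

## 5 Prediction and Average-Case Hardness

### 5.1 Prediction without Reconstruction

For deterministic mean-field dynamics, prediction can be much easier than reconstruction [16, 17]. We prove a version of this for the joint law of all $N$ nodal paths of the stochastic process.

A *scenario* is another SIS process on the same network, with curing rate one and duration $T'\ge1$. It has an arbitrary initial state, an arbitrary set of vaccinated nodes that are never infected, an infection rate $\beta'\le L/\Delta$, and a self-infection rate $\epsilon'\in[1/L,L]$.

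**Theorem 9 (Simulating Other Outbreaks).** *Assume (1), let $h$ be a profile, and let $RNT'L^{K+9}\le T\le N^4$. For every given scenario, a polynomial-time algorithm converts the trace of duration $T$ into a path of the scenario.*

*Proof.* Appendix E. ∎

On the other hand, Theorem 7 bounds the total variation distance between the traces of $A,A'\in\mathcal A(h)$ by

$$L^{K/2}\,\|\Theta(A)-\Theta(A')\|_F/\sigma_T$$

plus a negligible term. Suppose that $R$ is bounded. Changing one link then changes $\Theta$ by $O(1)$, so two networks in $\mathcal A(h)$ that differ in one link cannot be told apart for $NL^K\le T\le\Delta^2/L^{K+1}$. For dense networks, a duration $N\,\mathrm{polylog}\,N$ thus suffices to simulate any scenario of bounded duration, whereas deciding one link requires $N^2/\mathrm{polylog}\,N$. Some restriction on scenarios is necessary: with one seed and no self-infections, the first infection exhibits a link.

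### 5.2 Hardness on Typical Traces

Let $B$ be any $\Delta$-regular network with $cN\le\Delta\le(1-c)N$. Two disjoint couples of nodes are *switchable* if the links between them form a perfect matching. Switching replaces this matching by the other one, which preserves all degrees. Appendix F shows that there is a collection of disjoint couples in which every couple is switchable with at least $c_1N$ others, where $c_1>0$ depends only on $c$.

Fix $\kappa\in(0,1/2)$, and let $S$ be a uniformly random set of $k=\lceil N^\kappa\rceil$ couples from this collection. The network $B_S$ is obtained by switching all switchable pairs within $S$. The observer knows $B$ and the collection, and has to reconstruct $B_S$ from its trace.

We use the *planted clique conjecture* in the following form. For fixed $0<\kappa<1/2$, every polynomial-time algorithm, even with polynomial advice, recovers a clique of size $\Theta(n^\kappa)$ planted uniformly in $G(n,1/2)$ with probability tending to zero.

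**Theorem 10 (Statistical and Computational Thresholds).** *Assume (1), $R\ge1/(1-c)$ and $T\le N^4$. For every network $B$ as above, the following statements hold with probability tending to one.*

1. *If $T\ge RN^2L^{K+2}/k$, then ML estimation over the family $\{B_S\}$ succeeds.*
2. *If $T\le RN^2/(kL^{K+1})$, then any given estimator fails.*
3. *If $T\ge RN^2L^{K+2}$, then a polynomial-time algorithm succeeds.*
4. *If $T\le RN^2/L^{K+3}$ and the planted clique conjecture holds, then any given polynomial-time algorithm fails.*

*Proof.* Appendix F. ∎

Up to logarithmic factors, the two thresholds are $RN^{2-\kappa}$ and $RN^2$.

## 6 Conclusions

For endemic epidemics on networks with large and comparable degrees, a long SIS trace carries the same information as a noisy adjacency matrix, up to logarithmic factors in the noise. The same holds for the information that is accessible in polynomial time. In this regime, the two problems raised in [1] reduce to a static Gaussian model with the single noise parameter $\beta\Delta^3/T$.

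The result is asymptotic, and its logarithmic exponent is too large for practical use. It does not cover bounded degrees, strongly heterogeneous degrees, outbreaks from a single seed, or the conversion of traces shorter than $N\,\mathrm{polylog}\,N$. Nor does it decide whether the unrestricted ML estimate can be computed efficiently on typical traces that are too short for exact reconstruction. It remains open whether the logarithmic loss can be replaced by a constant.

## A Proof of Lemma 4

Subsection A.1 compares the process with independent nodes and shows that it forgets its past. Subsection A.2 bounds means and covariances, and Subsection A.3 deduces Lemma 4. Subsection A.4 records a concentration inequality for later use. We often use that $u_j\ge c/2$, that $1/(2R)\le1-u_j\le1/(cR)$, and that $h_j(1-u_j)=u_j$.

### A.1 Comparison with Independent Nodes

Put $\eta=L^{-2}$, $g=(1-\eta)h$ and $b=2NL^2/R$. Let $y(t)$ start with all nodes infected and use the same clocks as $x(t)$, with $f_j(x)$ replaced by the constant $g_j$. Its coordinates are independent two-state chains, and

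$$\mathrm E\,y_j(t)\ge\frac{g_j}{1+g_j}=\frac{(1-\eta)u_j}{1-\eta u_j}\ge(1-\eta)\Big(1+\frac{c\eta}2\Big)u_j,\qquad \Pr[y_j(t)=0]\le\frac{1-u_j}{1-\eta}. \tag{6}$$

For $k\ge1$, let $x^{(k)}$ be the SIS process that uses the same clocks and is restarted with all nodes infected at time $(k-1)w$.

**Lemma 11.** *W.o.p., for all $t\le N^5$ and all $i$,*

$$x(t)\ge y(t),\qquad f(x(t))\ge g,\qquad|\varphi_i(t)|^2\le b,$$

*and $x^{(k)}(t)=x(t)$ whenever $kw\le t$. The first two inequalities remain true if one curing point is added to the clocks at a deterministic node and time.*

*Proof.* At a fixed time, w.o.p. and for all $l$,

$$\beta(Ay)_l\ge g_l,\qquad \beta\sum_ja_{lj}h_j(1-y_j)\le h_l+4\eta R^2,\qquad\sum_j(1-y_j)\le\frac{NL^2}R. \tag{7}$$

Indeed, (2), (6) and $\varepsilon=o(\eta)$ show that the first quantity has mean at least $g_l+c'\eta R$, and that the second has mean at most $(1+3\eta)h_l$. Hoeffding's inequality bounds both failure probabilities by $\exp(-c'\eta^2\Delta)$, and $\Delta\ge(cN)^{1/3}$. The third quantity has mean at most $CN/R$, and the Chernoff bound gives a failure probability of at most $2^{-cL^2}$. An added curing point changes one coordinate of $y$, which the margin in the first inequality absorbs.

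Every state that $y$ visits is occupied at the final time or just before a clock point. The expected number of clock points preceded by a state violating (7) is negligible. Hence (7) holds w.o.p. at all times. Induction over the clock points then gives $x\ge y$ and $f(x)\ge g$. Moreover, $|\varphi_i|^2\le\sum_j\bar x_j+\sum_j(1-u_j)^2+1/R\le b$.

Finally, write $x'=x^{(k)}\ge x$ and $\Phi=\sum_jh_j(x'_j-x_j)$. The drift of $\Phi$ equals

$$\sum_l(x'_l-x_l)\Big[\beta\sum_ja_{lj}h_j(1-x'_j)-h_l(1+f_l(x))\Big].$$

W.o.p., the bracket is at most $4\eta R^2-(1-\eta)h_l^2\le-cRh_l/2$. Thus $\mathrm E\,\Phi(kw)$ is at most $NRe^{-cL^2/2}$ plus a negligible term. The two copies therefore agree w.o.p. at time $kw$, and then they agree forever. ∎

### A.2 Means and Covariances

Fix a node $i$. In this subsection, the process may have one added curing point at node $i$, at a deterministic time. Put $p(t)=\mathrm E\,x(t)$ and $\varepsilon_0=\max_j|\beta(Au)_j/h_j-1|\le\varepsilon$.

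**Lemma 12.** *For $t\in[w,3w]$, $j\ne i$ and every unit vector $v$ with $v_i=0$,*

$$|p_j(t)-u_j|\le\frac CR\Big(\varepsilon_0+\frac{L^4}\Delta\Big),\qquad \mathrm E\big(v\cdot(x(t)-u)\big)^2\le\frac{CL^{10}}R. \tag{8}$$

*If also $t\le2w$ and $0\le s\le1/R$, then*

$$\mathrm E\big(v\cdot(x(t+s)-x(t))\big)^2\le CL^{10}s. \tag{9}$$

*Proof.* We proceed in three steps.

**1. Covariances.** By Harris' theorem [18], a monotone Markov process on $\{0,1\}^N$ with single-node jumps preserves association, that is, the property that increasing functions are non-negatively correlated. The added curing is a monotone map, so it preserves association too. Hence $x(t)$ is associated, and its covariance matrix $\Gamma(t)$ has non-negative entries.

The drift of $x_j$ is

$$\mu_j=\bar x_jf_j-x_j=f_j-(1+g_j)x_j-x_j(f_j-g_j)_++x_j(g_j-f_j)_+.$$

The function $x_j(f_j-g_j)_+$ is increasing, and the last term vanishes w.o.p. With $H=\beta A-\mathrm{diag}(1+g)$, it follows that $\mathrm{Cov}(\mu_j,x_l)\le(H\Gamma)_{jl}$ up to a negligible term.

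The expected jump rate $\mathrm E[x_j+\bar x_jf_j]$ is at most $C$ for $j\ne i$, by (6) and Lemma 11. For $j=i$ it is at most $2R$. Thus, entrywise and up to negligible terms,

$$\Gamma'\le H\Gamma+\Gamma H+CI+2R\,e_ie_i^{\mathsf T},\qquad\Gamma(0)=0.$$

The added curing can only decrease $\Gamma$. Since the off-diagonal entries of $H$ are non-negative, comparison of differential inequalities gives

$$\Gamma(t)\le\int_0^te^{sH}\big(CI+2R\,e_ie_i^{\mathsf T}\big)e^{sH}\,ds \tag{10}$$

for $t\le3w$, again up to negligible terms.

By (2), $(Hu)_j\le\varepsilon h_j+\eta h_ju_j\le C\eta Ru_j$. Since $\eta Rw=1$, the symmetric non-negative matrix $e^{sH}$ has row sums at most $C$ for $s\le3w$. For $j\ne i$, the derivative of $(e^{sH})_{ji}$ is therefore at most $C\beta$, so $(e^{sH})_{ji}\le C\beta w$. Now (10) yields

$$\sum_l\Gamma_{jl}(t)\le Cw+C\beta Rw^2\le CL^4/R\qquad(j\ne i,\ t\le3w). \tag{11}$$

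In particular, $\Gamma$ without its $i$-th row and column has norm at most $CL^4/R$.

**2. Means.** Put $z=p-u$. For $j\ne i$, we have exactly

$$z_j'=-(1+h_j)z_j+(1-p_j)\beta(Az)_j+(1-p_j)\big(\beta(Au)_j-h_j\big)-\beta\sum_la_{jl}\Gamma_{jl}. \tag{12}$$

By (6) and Lemma 11, $1-p_j\le(1+2\eta)(1-u_j)$. Put $\zeta=\varepsilon_0+L^4/\Delta$. The last two terms of (12), and the contribution of $z_i$ to the second term, are at most $C\zeta$ in absolute value. Furthermore, $(1-p_j)\beta(Au)_j\le(1+o(1))u_j$.

Hence $m(t)=\max_{j\ne i}|z_j(t)|/u_j$ has upper right derivative at most $-cRm/2+C\zeta$. For $t\ge w$, this gives the first bound in (8), and (12) then gives $|p_j'|\le C\zeta$. Assumption (1) implies $1/\Delta\le\sqrt{R/N}$, so that

$$N\zeta^2\le CL^{10}R. \tag{13}$$

The second bound in (8) follows from the first, (11) and (13).

**3. Increments.** Flipping $x_l$ changes $F=v\cdot\mu$ by at most $\alpha_l$, where $\alpha=(\beta A+(1+R)I)(|v_j|)_j$. Both $\alpha\cdot x+F$ and $\alpha\cdot x-F$ are increasing, so their covariance is non-negative. This is Newman's inequality [19], $\mathrm{Var}\,F\le\mathrm{Var}(\alpha\cdot x)$.

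Since $|\alpha|\le3R$ and $\alpha_i^2\le\beta^2\Delta\le CR$, we obtain $\mathrm{Var}\,F\le CRL^4$ from (11). Also $(\mathrm EF)^2=(v\cdot p')^2\le CL^{10}R$ by (13). The increment in (9) is the time integral of $F$ plus a martingale increment whose second moment is at most $Cs$. The second moment of the increment is thus at most $Cs+CL^{10}Rs^2\le CL^{10}s$. ∎

### A.3 Bounds for a Susceptible Node

If node $i$ is susceptible at time $t\le2w$, then it has a curing point in $(0,t]$. For a non-negative function $F$ of the path, the Mecke formula [20] gives

$$\mathrm E[\bar x_i(t)F]\le\int_0^t\mathrm E^{i,t'}[F]\,dt',$$

where $\mathrm E^{i,t'}$ refers to the process with a curing point added at node $i$ and time $t'$. Let $v'$ be $v$ with its $i$-th entry set to zero, so that $v\cdot\varphi_i=v'\cdot(x-u)+v_iR^{-1/2}$. Lemma 12 now yields (5), the upper bound in (4), and

$$\mathrm E\big[\bar x_i(t)(v'\cdot(x(t)-u))^2\big]\le CL^{12}|v'|^2/R^2. \tag{14}$$

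For the lower bound, we use the equivalent construction in which every link carries infection arrows of rate $\beta$ in each direction. Call a node *quiet* if no arrow starts or ends at it during $[t-1/R,t]$. Two given nodes are both quiet with probability at least $e^{-4}$.

Condition on $x(t-1/R)$, on all arrows, and on the curing points of node $i$ and of all nodes that are not quiet. The only undetermined coordinates of $x(t)$ belong to quiet nodes $j\ne i$ that were infected at time $t-1/R$. They are independent Bernoulli variables with mean $e^{-1/R}$, and hence with variance at least $c'/R$.

For each $j\neq i$, the following event has probability at least $c'/R$: node $j$ is infected at time $t-1/R$, both $i$ and $j$ are quiet, and $i$ has a curing point in the interval. On this event $\bar x_i(t)=1$. Therefore $\mathrm E\,\bar x_i(t)\ge c'/R$, and

$$\mathrm E\big[\bar x_i(t)(v\cdot\varphi_i(t))^2\big]\ge c'|v'|^2/R^2.$$

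By (14), the same expectation is also at least $(c'v_i^2-CL^{12}|v'|^2)/R^2$. Since $v_i^2+|v'|^2=1$, one of these two bounds is at least $c'L^{-12}R^{-2}\ge\lambda$. This proves Lemma 4.

### A.4 Sums over Time Blocks

Block $k$ is the interval $[kw,(k+1)w)$. Let the matrix $W_k$ and the event $G_k$ be obtained by a fixed rule from the path and the clock points in block $k$. We assume that $W_k$ has size at most $N\times N$, and that $\|W_k\|$ is bounded by a polynomial in $N$ and in the number of those clock points.

**Lemma 13.** *Suppose that $G_1$ holds w.o.p., that $\|W_1\|\le b_0$ on $G_1$ with $b_0\ge1$, and that $\mathrm E[1_{G_1}W_1W_1^{\mathsf T}]$ and $\mathrm E[1_{G_1}W_1^{\mathsf T}W_1]$ have norm at most $v_0$. For any fixed set of $m$ blocks within $[w,N^5]$, w.o.p.*

$$\Big\|\sum_kW_k-m\,\mathrm EW_1\Big\|\le C\big(L\sqrt{mv_0}+L^2b_0\big).$$

*Proof.* By Lemma 11, we may evaluate $W_k$ and $G_k$ on $x^{(k)}$. They then have the law of $W_1$ and $G_1$, and they depend only on the clocks in blocks $k-1$ and $k$. Terms with indices of equal parity are therefore independent. Multiplying by $1_{G_k}$ changes the mean negligibly and, w.o.p., does not change the sum.

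The matrix Bernstein inequality [21, Theorem 1.6] applies to $m$ independent centred matrices with norms at most $2b_0$ and with both second moments at most $v_0$. It states that the norm of their sum exceeds $a$ with probability at most $2N\exp(-a^2/(2mv_0+4b_0a/3))$. We apply it to each parity. ∎

## B Proof of Lemma 5

### B.1 Answering Linear Queries

Fix $\nu>0$. A *query* is a pair $(i,\varphi)$, which may depend on earlier answers. Its *ideal answer* is $\theta_i\cdot\varphi+\nu\xi$, where $\xi$ is a fresh standard Gaussian.

**Lemma 14.** *From $Y_\sigma$, one can generate answers with exactly the ideal law, in polynomial time per query, as long as the queries to every row $i$ satisfy*

$$\Big\|\sum\varphi\varphi^{\mathsf T}\Big\|<\frac{\nu^2}{2\sigma^2}. \tag{15}$$

*Proof.* Adding and subtracting the same fresh $\mathcal N(0,\sigma^2)$ variable splits an off-diagonal entry of $Y_\sigma$ into two independent copies with variance $2\sigma^2$. After adding noise to the diagonal, we have independent rows with laws $\mathcal N(\theta_i,2\sigma^2I)$.

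For every row we maintain a positive definite matrix $P$ and a vector $z$. Given all earlier queries and answers, these vectors are independent, with laws $\mathcal N(P\theta_i,P)$. Initially $P=I/(2\sigma^2)$, and $z$ is $P$ times the noisy row.

For a query, put $a=\varphi/\nu$. By (15), $P'=P-aa^{\mathsf T}$ is positive definite, so $a^{\mathsf T}P^{-1}a<1$. With a fresh standard Gaussian $\xi$, set

$$r=a^{\mathsf T}P^{-1}z+\sqrt{1-a^{\mathsf T}P^{-1}a}\;\xi,\qquad z'=z-ar.$$

Then $r\sim\mathcal N(a\cdot\theta_i,1)$ and $\mathrm{Cov}(z,r)=a$. Hence $z'$ is independent of $r$ and has law $\mathcal N(P'\theta_i,P')$. We answer $\nu r$ and continue with $(P',z')$. ∎

### B.2 Constructing the Trace

The algorithm starts with all nodes infected and generates the clocks of Section 2. At an attempt of a susceptible node $i$ in state $x$, it submits the query $(i,\varphi_i(x))$ with $\nu=\Delta/L$. It infects the node if the mark is at most $\beta$ times the answer. It aborts if (15) would fail.

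Consider first ideal answers. By (3), the infection probability is the mean of $((Ax)_i+\nu\xi)/(2\Delta)$ after truncation to $[0,1]$. If $(Ax)_i\ge c\Delta/2$, the truncation matters only for $|\xi|>cL/2$. The probability then differs negligibly from the correct value $(Ax)_i/(2\Delta)$.

By Lemma 11, the true process w.o.p. satisfies $(Ax)_i\ge c\Delta/2$ at all times, and it has polynomially many attempts. We can thus couple the two processes, with the same clock times, so that their paths agree w.o.p.

It remains to verify (15) along the true process. Let $W_k$ be the sum of $\bar x_i\varphi_i\varphi_i^{\mathsf T}$, evaluated just before each attempt of node $i$ in block $k$. By (4), $\|\mathrm EW_1\|\le2Rw\Lambda=2L^2\Lambda$. W.o.p., every block contains at most $12L^2$ attempts of node $i$, so $\|W_k\|\le b_0=12L^2b$, also for $k=0$.

Since $W_k$ is positive semidefinite, Lemma 13 applies with $v_0=2L^2\Lambda b_0$. W.o.p., the left-hand side of (15) is at most

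$$C\Big(\frac TwL^2\Lambda+L^2b_0\Big)\le\frac{C(TL^{13}+NL^6)}R\le\frac{TL^{14}}R.$$

The right-hand side is at least $TL^{15}/(2R)$. This proves Lemma 5.

## C Proof of Lemma 6

Put $\ell=L^{-27}/R$, $J=\lceil L^{54}\rceil$ and $m=\lfloor(T/w-1)/J\rfloor$. Then

$$m\ge\frac{TR}{2L^{56}}\ge\frac{NRL^{44}}2. \tag{16}$$

We divide the blocks $1,\dots,Jm$ into $J$ consecutive *epochs* of $m$ blocks. Subsection C.1 extracts linear equations with Gaussian errors, Subsection C.2 chooses their weights, and Subsection C.3 identifies the law of the result.

### C.1 Equations with Gaussian Errors

Suppose that node $i$ is susceptible at time $kw$, and let $\tau_{ik}$ be the time until its next infection. The vector

$$X_{ik}=\beta\int_0^{\min\{\tau_{ik},\ell\}}\varphi_i(kw+s)\,ds$$

is computed from the trace. We put $X_{ik}=0$ if the node is infected at time $kw$. By (3), $\theta_i\cdot X_{ik}$ is the integrated infection rate of the node. Draw an independent standard exponential variable $E'_{ik}$, and define

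$$E_{ik}=\theta_i\cdot X_{ik}+1_{\{\tau_{ik}>\ell\}}E'_{ik}.$$

Let $\mathcal F_k$ contain the trace up to time $kw$ and all auxiliary randomness of earlier blocks. Given $\mathcal F_k$, the variables $E_{ik}$ of the susceptible nodes are independent standard exponentials.

To see this, realise the process after time $kw$ by giving each susceptible node an independent standard exponential threshold. Its first infection occurs when its integrated infection rate reaches the threshold. Given the path up to time $kw+\ell$, the unused parts of the thresholds that have not been reached are independent standard exponentials. Replacing them by the $E'_{ik}$ does not change the joint law of the path and the thresholds.

Let $\psi$ be the standard Gaussian density, and draw independent variables $V_{ik}$ with density proportional to $(1-z/L)_+\psi(z)$. The signed density $(1-z/L)\psi(z)$ has Fourier transform $(1-\mathrm i\omega/L)e^{-\omega^2/2}$, and $E_{ik}/L$ has characteristic function $(1-\mathrm i\omega/L)^{-1}$. Their convolution is therefore exactly $\psi$. The negative part of the signed density has mass at most $e^{-L^2/2}$.

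Hence, given $\mathcal F_k$, the variables $\xi_{ik}=V_{ik}+E_{ik}/L$ are independent and negligibly far from standard Gaussians. Using further auxiliary randomness in block $k$, we couple them to variables $\tilde\xi_{ik}$ that are exactly independent standard Gaussians given $\mathcal F_k$. W.o.p., $\tilde\xi_{ik}=\xi_{ik}$ for all $i$ and $k$. Since $\ell<w$, all these variables are $\mathcal F_{k+1}$-measurable.

The algorithm does not know $E_{ik}$. It does know

$$r_{ik}:=-LV_{ik}-1_{\{\tau_{ik}>\ell\}}E'_{ik}=\theta_i\cdot X_{ik}-L\xi_{ik}. \tag{17}$$

The error $\xi_{ik}$ is correlated with $X_{ik}$ and with the future of the epidemic. For this reason, we weight (17) only by $\mathcal F_k$-measurable vectors.

### C.2 Choosing the Weights

Fix a node $i$. For every epoch $e$, define

$$M_e=\frac1m\sum_{k\in e}W_k,\qquad W_k=\frac{\bar x_i(kw)\,\varphi_i(kw)X_{ik}^{\mathsf T}}{\beta\ell}.$$

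We claim that w.o.p., for all unit vectors $v$,

$$v^{\mathsf T}M_ev\ge\frac\lambda8,\qquad\|M_e\|\le2\Lambda,\qquad\Big\|\sum_{k\in e}\bar x_i(kw)\varphi_i(kw)\varphi_i(kw)^{\mathsf T}\Big\|\le2m\Lambda. \tag{18}$$

Let $a=\mathrm E[\bar x_i(w)(v\cdot\varphi_i(w))^2]\in[\lambda,\Lambda]$. Infection rates are at most $R$, so the conditional mean of $\min\{\tau_{i1},\ell\}$ is at least $\ell e^{-R\ell}\ge\ell/2$. For $s\le\ell$, the right-hand side of (5) is at most $\lambda/L$. We split $\varphi_i(w+s)$ into $\varphi_i(w)$ and its increment. The Cauchy–Schwarz inequality then gives

$$v^{\mathsf T}(\mathrm EW_1)v\ge\frac a2-\sqrt{\frac{a\lambda}L}\ge\frac\lambda4,\qquad \mathrm E\Big(\frac{v\cdot X_{i1}}{\beta\ell}\Big)^2\le2\Lambda,\qquad\|\mathrm EW_1\|\le\sqrt2\,\Lambda.$$

Let $G_k$ be the event that $|\varphi_i|^2\le b$ throughout block $k$. Lemma 13 applies, with $b_0=b$ and $v_0=2b\Lambda$, both to $W_k$ and to the last sum in (18). By (16), the deviation divided by $m$ is $O(L^{-27/2}R^{-2})=o(\lambda)$. This proves (18).

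Put $\gamma=\lambda/(32\Lambda^2)$. On the event (18),

$$\|I-\gamma M_e\|^2\le1-\frac{\gamma\lambda}4+4\gamma^2\Lambda^2=1-\frac{L^{-52}}{256}.$$

Define $D_0=I$ and $D_e=D_{e-1}(I-\gamma M_e)$. W.o.p., $\|D_e\|\le1$ for all $e$, and $\|D_J\|\le e^{-L^2/512}$. For a block $k$ in epoch $e$, choose the $\mathcal F_k$-measurable weight

$$q_{ik}=\frac\gamma{m\beta\ell}\,\bar x_i(kw)\,D_{e-1}\varphi_i(kw).$$

Terms with $\bar x_i(kw)=0$ have weight zero and are omitted below. We have $\sum_{k\in e}q_{ik}X_{ik}^{\mathsf T}=\gamma D_{e-1}M_e=D_{e-1}-D_e$. The sum over the epochs telescopes, and (17) yields

$$\hat\theta_i:=\sum_kq_{ik}r_{ik}=\theta_i-D_J\theta_i-L\sum_kq_{ik}\xi_{ik}. \tag{19}$$

By (16) and (18), the matrix $Q_i=L^2\sum_kq_{ik}q_{ik}^{\mathsf T}$ satisfies w.o.p.

$$\|Q_i\|\le\frac{2L^2J\gamma^2\Lambda}{m\beta^2\ell^2}\le\frac{L^{45}\Delta^2R^2}{256\,m}\le L^{101}\sigma_T^2=:\sigma_0^2.$$

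We enforce this bound as follows. If a weight would cause a partial sum of $Q_i$ to violate it, then we set that weight and all later weights of node $i$ to zero. This rule preserves $\mathcal F_k$-measurability, and w.o.p. it is never used.

### C.3 Completing the Covariance

Given everything so far, draw independent vectors $U_i\sim\mathcal N(0,\sigma_0^2I-Q_i)$. For fixed $\omega_1,\dots,\omega_N\in\mathbb R^N$, the sequence

$$\exp\Big(\sum_{k\le n}\sum_i\Big[-\mathrm iL(\omega_i\cdot q_{ik})\tilde\xi_{ik}+\frac{L^2}2(\omega_i\cdot q_{ik})^2\Big]\Big),\qquad n=0,\dots,Jm,$$

is a bounded martingale with mean one. Integrating first over the $U_i$, we obtain

$$\mathrm E\exp\Big(\mathrm i\sum_i\omega_i\cdot\Big(U_i-L\sum_kq_{ik}\tilde\xi_{ik}\Big)\Big)=\exp\Big(-\frac{\sigma_0^2}2\sum_i|\omega_i|^2\Big).$$

Hence the vectors $U_i-L\sum_kq_{ik}\tilde\xi_{ik}$ are exactly independent, each with law $\mathcal N(0,\sigma_0^2I)$. By (19), the vectors $\hat\theta_i+U_i$ are w.o.p. within negligible Euclidean distance of independent $\mathcal N(\theta_i,\sigma_0^2I)$ vectors.

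Finally, add independent Gaussian noise of variance $\sigma^2-\sigma_0^2\ge\sigma_0^2\ge N^{-3}$ to every entry. Shifting this noise by a vector $z$ changes its law by at most $|z|/\sigma_0$ in total variation. The resulting rows are therefore negligibly far, in total variation, from independent $\mathcal N(\theta_i,\sigma^2I)$ vectors. The algorithm outputs the symmetric matrix with their entries on and above the diagonal. This proves Lemma 6.

## D Proof of Lemma 8

Let $m=\lceil NR\rceil$, and let $\pi_i$ be the average of $\bar x_i(kw)$ over $k=1,\dots,m$. Apply (8) with $\varepsilon_0=0$ and without an added curing point, and apply Lemma 13 with $b_0=1$ and $v_0=C/R$. W.o.p.,

$$|\pi_i-(1-u_i)|\le\frac CR\Big(\frac{L^4}\Delta+\frac L{\sqrt N}\Big)=o(\varepsilon)(1-u_i).$$

Let $\hat h_i$ be $1/\pi_i-1$, truncated to $[cR,R]$. Then $\hat h_i=(1+o(\varepsilon))h_i$ and $\hat u_i=(1+o(\varepsilon))u_i$, so $A\in\mathcal A(\hat h)$.

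The process restarted with all nodes infected at time $mw$ is independent of $\hat h$. By Lemma 11, it agrees w.o.p. with the observed process from time $(m+1)w$ on. The algorithm of Lemma 6 skips the first $w$ time units, so it w.o.p. reads the same data from both processes.

## E Proof of Theorem 9

Convert the trace into $Y_\sigma$ with $\sigma^2=L^K\sigma_T^2$. Simulate the scenario as in Subsection B.2, with attempts of rate $3L$ at the unvaccinated nodes and with $\nu=\Delta L^{-3}$. If the answer to the query is $r$, infect the node with probability $(\epsilon'+\beta'r)/(3L)$, truncated to $[0,1]$.

In every state, the correct rate $\epsilon'+\beta'(Ax)_i$ lies in $[1/L,2L]$. The noise in $\beta'r$ has standard deviation at most $L^{-2}$. The effect of the truncation is therefore negligible.

W.o.p., each node has at most $L^2T'$ attempts, and $|\varphi_i(x)|^2\le N$ always holds. Condition (15) is satisfied because

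$$L^2T'N<\frac{T}{2RL^{K+6}}=\frac{\nu^2}{2\sigma^2}.$$

Lemma 14 and the coupling of Subsection B.2 complete the proof.

## F Proof of Theorem 10

### F.1 Choosing the Couples

Let $n_{ab}$ be the number of neighbours of $a$ that are not neighbours of $b$. By regularity $n_{ab}=n_{ba}$, and the average of $n_{ab}$ over all ordered pairs is $\Delta-\Delta^2/N\ge c^2N$. Hence there are $\sum_{a,b}n_{ab}^2\ge c^4N^4$ quadruples $(a,b,a',b')$ in which $aa'$ and $bb'$ are links while $ab'$ and $ba'$ are not. Only $O(N^3)$ of them repeat a node.

In a uniformly random choice of $\lfloor N/2\rfloor$ disjoint couples, two given couples are thus switchable with probability at least $c^4/2$. Some choice has at least $c_1N^2$ switchable pairs, where $c_1=c^4/20$. Repeatedly delete a couple with fewer than $c_1N$ switchable partners. This removes fewer than $c_1N^2$ pairs, so the required collection remains. Let $n\in[c_1N,N/2]$ be its size.

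By the hypergeometric tail bound, with probability tending to one every couple in $S$ has at least $c_1k$ switchable partners in $S$. On this event, $B_S$ determines $S$: it consists of the couples that are incident to a changed link.

### F.2 The Four Bounds

All networks $B_S$ belong to $\mathcal A(h)$ with $h_i=R-1$, and the matrices $\Theta(B_S)$ share a known diagonal. A longer trace contains a shorter one, so it suffices to treat each bound on $T$ with equality. All four values lie in the range of Theorem 7.

**1.** The trace yields $Y_\sigma$ with $\sigma^2\le k/L^2$. On the event of Subsection F.1, if $|S\setminus S'|=j$, then $B_S$ and $B_{S'}$ differ in at least $2c_1jk$ entries above the diagonal. Least squares prefers $S'$ to $S$ with probability at most $\exp(-c_1jL^2/4)$. There are at most $N^{2j}$ such sets $S'$, so least squares finds $S$ with probability tending to one. Under the uniform prior, ML estimation from the trace maximises the probability of finding $S$, so it succeeds as well.

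**2.** The trace can be generated from $Y_\sigma$ with $\sigma^2\ge c^2kL$. Reveal $k-1$ randomly chosen elements of $S$ to the estimator. Any two of the $n-k+1$ remaining candidates differ in at most $8k$ entries above the diagonal. Their Gaussian laws are within total variation distance $\sqrt{8k}/\sigma=o(1)$. The probability of finding $S$ is thus at most $1/(n-k+1)+o(1)$.

**3.** The trace yields $Y_\sigma$ with $\sigma\le1/L$. Rounding the off-diagonal entries recovers $B_S$ w.o.p.

**4.** The trace can be generated from $Y_\sigma$ with $\sigma^2\ge c^2L^3\ge4L^2$. We construct this matrix from a planted clique instance whose vertices are the $n$ couples and whose clique is $S$, by the method of [10, 11].

For a pair of vertices that is an edge, draw $z\sim\mathcal N(1/L,1)$. For a non-edge, draw $z$ with density proportional to $(2\psi(z)-\psi(z-1/L))_+$. The discarded negative part lies in $\{z>L\log2\}$ and has negligible mass. Up to a negligible error, the resulting variables are independent given $S$, with law $\mathcal N(1/L,1)$ within $S$ and $\mathcal N(0,1)$ elsewhere.

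For each switchable pair, take independent standard Gaussians $\xi_1,\dots,\xi_4$ with average $\bar\xi$. The four variables $L(z+2(\xi_j-\bar\xi))$ are independent Gaussians with variance $4L^2$. Their mean is one if the pair lies in $S$, and zero otherwise. Subtract two of them from the entries of $B$ at the two links between the couples, and add the other two at the two non-links.

After inserting the known diagonal and raising the variance of every entry to $\sigma^2$, we have $Y_\sigma$ for the network $B_S$. Lemma 5 converts it into a trace. An efficient algorithm that reconstructs $B_S$ with non-vanishing probability would therefore recover the planted clique, with $B$ and the couples as advice. This contradicts the conjecture.
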